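\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bx}{\bm x}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\bg}{\bm g}
\newcommand{\bp}{\bm p}
\newcommand{\bz}{\bm 0}
\newcommand{\bP}{\bm P}
\newcommand{\bQ}{\bm Q}
\newcommand{\bU}{\bm U}
\newcommand{\bG}{\bm G}
\newcommand{\bM}{\bm M}
\newcommand{\bI}{\bm I}

\begin{document}

\title{A Short Convergence Proof of Successive Projection\\
for Systems of Nonlinear Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
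Successive projection (SP) solves a nonlinear system by moving to nearest
points on the solution sets of the individual equations. The main theorem of
Zeng and Ye says that its cyclic, randomly permuted and mean variants converge
linearly near a solution with full-rank Jacobian, at a rate given by the
spectral norm of the derivative of the iteration. Their proof imports a theorem
on projections onto smooth manifolds. We prove the same statement from the
definitions. One comparison of distances shows that the derivative of a
nearest-point map, at a point of the set, is an orthogonal projector. There is
no need to find out which projector it is, and the theorem follows in two
paragraphs. The same observation gives their rates for the greedy and random
variants. For the random variants the bound must be restricted to runs that
stay near the solution, as we show by an example.
\end{abstract}

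\section{Introduction}

In many large nonlinear systems, such as those of source localization, a single
equation is easy to satisfy and the difficulty is to satisfy all of them at
once. It is then natural to project onto one equation at a time, as the
Kaczmarz method does for linear systems. The sets involved are not convex,
however, and a projection can move a point away from the solution. Zeng and Ye
\cite{ZY} analyzed seven variants of this successive projection (SP) method.
Their main theorem \cite[Theorem 4.1]{ZY} gives local linear convergence when
the projections are differentiable at the solution and the gradients there span
the space. The purpose of this paper is to give a short proof that uses no
external result beyond the chain rule and elementary linear algebra.

\subsection{Prior Work}

The proof in \cite{ZY} has three stages. It first quotes the theorem of Lewis
and Malick \cite{LM} that the projection onto a $C^2$ manifold has the tangent
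projector as its derivative. It then computes with the resulting matrices,
separately for means and products, to show that the linearized iteration has
norm below one. Finally, it returns to the nonlinear iteration as in
Ostrowski's theorem on attracting fixed points \cite[Section 10.1]{OR}. All the
geometry lies in the quoted theorem.

A second route uses variational analysis. Lewis, Luke and Malick \cite{LLM}
treated mean projections onto several nonconvex sets, while Dao and Phan
\cite{DP} and Luke, Thao and Tam \cite{LTT} treated cyclic projections. These
results reach well beyond isolated solutions of equations. To apply them one
must verify regularity properties of the sets and of their intersection, and
the rates come out in terms of regularity moduli, not the spectral norm that
appears in \cite{ZY}.

Several of our ingredients are old. Derivatives of nearest-point maps have been
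studied by Zarantonello \cite{Zar}, Fitzpatrick and Phelps \cite{FP} and
Shapiro \cite{Sha}, among others. Rescaling at a point of the set is standard in
that subject, and we do not claim Lemma \ref{lem:proj} or Proposition
\ref{prop:auto} as new facts about such maps. The norm argument for products of
projectors is classical; see Halperin \cite{Hal}. We keep the Ostrowski step of
\cite{ZY}. The random and greedy rates originate in the linear theory
\cite{SV,Nut}. The exit-time argument for random projections is due to Tan and
Vershynin \cite{TV} and to Jeong and G\"unt\"urk \cite{JG}, in the setting of
phase retrieval.

\subsection{Summary of Contributions}

\begin{itemize}
\item We prove the main theorem of \cite{ZY} with its original hypotheses and
rate. The whole proof is in Sections \ref{sec:diff} and \ref{sec:mainproof}.
The simplification is that the derivatives of the projections are never
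computed. This removes the manifold theorem, the tangent spaces and the matrix
calculations.
\item We deduce the greedy and random rates from a single one-step inequality.
The greedy theorem of \cite{ZY} is obtained in full.
\item We correct two secondary statements of \cite{ZY}. The closed-form rate of
the mean projection is better than stated there. The bound in expectation for
random projections is false without an exit time, even for $C^2$ equations.
\end{itemize}

\subsection{Paper Organization and Notations}

Sections \ref{sec:problem} and \ref{sec:methods} fix the hypotheses and the
algorithms. Section \ref{sec:results} states the results, numbered as in
\cite{ZY}, and Section \ref{sec:proofs} proves them. Appendix \ref{app:auto}
shows that the projections are automatically differentiable at the solution for
continuous equations, and Appendix \ref{app:example} gives the counterexample.
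None of the three theorems depends on the appendices.

We write $\|\cdot\|$ for the Euclidean and spectral norms,
$\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\preceq$ for the
semidefinite order. For $\bM\in\R^{n\times m}$ of rank $n$, define the positive
numbers
\[
\sigma_{\min}(\bM)=\min_{\|\bv\|=1}\|\bM^\top\bv\|,\qquad
h_\infty(\bM^\top)=\min_{\|\bv\|=1}\|\bM^\top\bv\|_\infty,\qquad
\kappa(\bM)=\frac{\|\bM\|_{\mathrm F}}{\sigma_{\min}(\bM)}.
\]

\section{Problem Formulation}\label{sec:problem}

Let $\bx^*$ be a common zero of $f_1,\dots,f_m:\R^n\to\R$, and let
$\cS_i=\{\bx : f_i(\bx)=0\}$. For $\bx$ near $\bx^*$, let $\Pi_i(\bx)$ be a
point of $\cS_i$ nearest to $\bx$. In particular $\Pi_i(\bx^*)=\bx^*$.
Throughout Sections \ref{sec:methods}--\ref{sec:proofs} we adopt the hypotheses
of \cite{ZY}:
\begin{itemize}
\item[(H1)] Each $f_i$ is differentiable at $\bx^*$, with gradient
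$\bg_i\ne\bz$. We put $\bu_i=\bg_i/\|\bg_i\|$.
\item[(H2)] Each $\Pi_i$ is differentiable at $\bx^*$.
\item[(H3)] The matrix $\bU=[\bu_1,\dots,\bu_m]$, or equivalently
$\bG=[\bg_1,\dots,\bg_m]$, has rank $n$.
\end{itemize}

\section{Successive Projection Methods}\label{sec:methods}

Three variants use every equation in each iteration
$\bx^{k+1}=\Phi(\bx^k)$.
\begin{itemize}
\item Mean Projection (MP): $\Phi=\frac1m\sum_{i=1}^m\Pi_i$.
\item Cyclic Projection (CP): $\Phi=\Pi_m\circ\dots\circ\Pi_1$.
\item Randomly Permuted Projection (RPP):
$\Phi=\Pi_{\pi(m)}\circ\dots\circ\Pi_{\pi(1)}$, with a new permutation $\pi$
in each iteration. Our bounds hold for every sequence of permutations.
\end{itemize}
The other four take a single step $\bx^{k+1}=\Pi_{i_k}(\bx^k)$.
\begin{itemize}
\item Random Projection (RP): the $i_k$ are independent and uniform.
\item Non-uniformly Random Projection (NRP): the $i_k$ are independent, and
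index $i$ has probability $\|\bg_i\|^2/\|\bG\|_{\mathrm F}^2$.
\item Greedy Projection (GP): $i_k$ is any maximizer of $|f_i(\bx^k)|$.
\item Normalized Greedy Projection (NGP): $i_k$ is any maximizer of
$|f_i(\bx^k)|/\|\bg_i\|$.
\end{itemize}

\section{Main Results}\label{sec:results}

We begin with the main theorem of \cite{ZY}.

\begin{thm}[Convergence of MP, CP and RPP]\label{thm:main}
Every map $\Phi$ of the MP, CP or RPP satisfies $\|\nabla\Phi(\bx^*)\|<1$. For
each $\epsilon>0$ there is $\delta>0$ such that all these maps satisfy
\begin{equation}\label{eq:step}
\|\Phi(\bx)-\bx^*\|<\bigl(\epsilon+\|\nabla\Phi(\bx^*)\|\bigr)\|\bx-\bx^*\|
\qquad\text{for }0<\|\bx-\bx^*\|<\delta.
\end{equation}
Put $\gamma=\epsilon+\|\nabla\Phi(\bx^*)\|$, maximized over the permutations in
the case of the RPP, and take $\epsilon$ so small that $\gamma<1$. Then
\begin{equation}\label{eq:linear}
\|\bx^k-\bx^*\|<\gamma^k\|\bx^0-\bx^*\|
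\qquad\text{for }k\ge1\text{ and }0<\|\bx^0-\bx^*\|<\delta.
\end{equation}
\end{thm}

\begin{cor}[Rate of MP]\label{cor:mp}
For the MP, $\|\nabla\Phi(\bx^*)\|\le1-\kappa^{-2}(\bU)$. Equality holds if the
$f_i$ are continuous near $\bx^*$.
\end{cor}

Corollary 4.2 of \cite{ZY} gives the square root of this value, because the
mean of the projectors is treated there as idempotent. The square root is only
an upper bound. For example, the two coordinate axes of $\R^2$ give
$\Phi(\bx)=\bx/2$ and $1-\kappa^{-2}(\bU)=1/2$.

\begin{thm}[Convergence of RP and NRP]\label{thm:random}
Let $\rho=\sqrt{1-\kappa^{-2}(\bU)}$ for the RP and
$\rho=\sqrt{1-\kappa^{-2}(\bG)}$ for the NRP. For each $\gamma\in(\rho,1)$
there is $\delta>0$ with the following property. If $\|\bx^0-\bx^*\|<\delta$
and $\tau=\inf\{k:\|\bx^k-\bx^*\|\ge\delta\}$, then for all $k\ge0$
\[
\E\bigl[\|\bx^k-\bx^*\|^2\,\mathbf 1_{\tau>k}\bigr]
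\le\gamma^{2k}\|\bx^0-\bx^*\|^2,
\qquad
\Pr(\tau<\infty)\le\frac{\|\bx^0-\bx^*\|^2}{\delta^2}.
\]
\end{thm}

By the Cauchy--Schwarz inequality,
$\E[\|\bx^k-\bx^*\|\mathbf 1_{\tau>k}]\le\gamma^k\|\bx^0-\bx^*\|$. Theorem 4.3
of \cite{ZY} asserts this rate without the indicator. Appendix
\ref{app:example} shows that the indicator cannot be dropped.

\begin{thm}[Convergence of GP and NGP]\label{thm:greedy}
Let
\[
\rho=\sqrt{1-\frac{h_\infty^2(\bG^\top)}{\max_j\|\bg_j\|^2}}
\quad\text{for the GP},\qquad
\rho=\sqrt{1-h_\infty^2(\bU^\top)}\quad\text{for the NGP}.
\]
For each $\gamma\in(\rho,1)$ there is $\delta>0$ such that \eqref{eq:linear}
holds.
\end{thm}

\section{Proofs of Convergence}\label{sec:proofs}

Translate so that $\bx^*=\bz$, and write $\bP_i=\nabla\Pi_i(\bz)$.

\subsection{Differential of a Nearest-Point Map}\label{sec:diff}

\begin{lem}[The Differential Is a Projector]\label{lem:proj}
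$\bP_i$ is the orthogonal projector onto some subspace of $\bu_i^\perp$.
\end{lem}

\begin{proof}
Let $\bv,\bw\in\R^n$ and let $t>0$ be small. The point $\Pi_i(t\bw)$ belongs to
$\cS_i$, so
\[
\|t\bv-\Pi_i(t\bv)\|\le\|t\bv-\Pi_i(t\bw)\|
\qquad\text{and}\qquad f_i(\Pi_i(t\bw))=0.
\]
Dividing by $t$ and letting $t\to0$ gives
\[
\|\bv-\bP_i\bv\|\le\|\bv-\bP_i\bw\|
\qquad\text{and}\qquad \bg_i^\top\bP_i\bw=0.
\]
Since $\bw$ is arbitrary, $\bP_i\bv$ is the point of the range of $\bP_i$
nearest to $\bv$, and this range is orthogonal to $\bu_i$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Every $\Pi_i$ fixes $\bz$, so by the chain rule $\nabla\Phi(\bz)$ is the mean
of $\bP_1,\dots,\bP_m$ or their product in some order. Let $\bv$ be a unit
vector at which $\nabla\Phi(\bz)$ attains its norm. By (H3), $\bv$ lies outside
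some $\bu_i^\perp$, so some $\bP_i$ does not fix $\bv$. By Pythagoras, an
orthogonal projector strictly shortens every vector that it does not fix. In
the mean, therefore, one of the vectors $\bP_i\bv$ is shorter than $\bv$ and
none is longer. In a product, $\bv$ is unchanged until it meets the first
factor that does not fix it; that factor shortens it, and the remaining factors
cannot lengthen the result. In both cases
$\|\nabla\Phi(\bz)\|=\|\nabla\Phi(\bz)\bv\|<1$.

By the definition of the derivative, there is $\delta>0$ such that
$\|\Phi(\bx)-\nabla\Phi(\bz)\bx\|<\epsilon\|\bx\|$ for $0<\|\bx\|<\delta$. One
$\delta$ serves all of the finitely many maps $\Phi$. The triangle inequality
gives \eqref{eq:step}. Since $\gamma<1$ and $\Phi(\bz)=\bz$, the iterates stay
in the ball $\|\bx\|<\delta$, and \eqref{eq:linear} follows by induction.
\end{proof}

This completes the proof of the main theorem. The explicit rates need one more
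consequence of Lemma \ref{lem:proj}. The projectors $\bP_i$ and
$\bu_i\bu_i^\top$ have orthogonal ranges, so
\begin{equation}\label{eq:order}
\bz\preceq\bP_i\preceq\bI-\bu_i\bu_i^\top.
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:mp}]
Averaging \eqref{eq:order} gives
$\bz\preceq\nabla\Phi(\bz)\preceq\bI-\frac1m\bU\bU^\top$. The last matrix has
norm $1-\sigma_{\min}^2(\bU)/m=1-\kappa^{-2}(\bU)$. For continuous $f_i$ it
equals $\nabla\Phi(\bz)$, by Proposition \ref{prop:auto}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:random}}

Since $\Pi_i(\bx)=\bP_i\bx+o(\|\bx\|)$ and
$\|\bP_i\bx\|^2=\bx^\top\bP_i\bx$, inequality \eqref{eq:order} gives
\begin{equation}\label{eq:one}
\|\Pi_i(\bx)\|^2\le\|\bx\|^2-\frac{(\bg_i^\top\bx)^2}{\|\bg_i\|^2}
+o(\|\bx\|^2)\qquad(\bx\to\bz),
\end{equation}
uniformly over the finitely many indices $i$. Replacing each $f_i$ by
$f_i/\|\bg_i\|$ preserves the sets $\cS_i$ and turns $\bG$ into $\bU$, the NRP
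into the RP, and the GP into the NGP. It therefore suffices to treat the NRP
and the GP.

\begin{proof}[Proof of Theorem \ref{thm:random}]
Average \eqref{eq:one} with the probabilities of the NRP. For a small enough
$\delta$ and all $\|\bx\|<\delta$,
\[
\E_i\|\Pi_i(\bx)\|^2
\le\|\bx\|^2-\frac{\|\bG^\top\bx\|^2}{\|\bG\|_{\mathrm F}^2}+o(\|\bx\|^2)
\le\gamma^2\|\bx\|^2.
\]
Put $a_k=\E[\|\bx^k\|^2\mathbf 1_{\tau>k}]$. The event $\{\tau>k\}$ is
determined by $i_0,\dots,i_{k-1}$ and is the disjoint union of $\{\tau>k+1\}$
and $\{\tau=k+1\}$. Hence
\[
a_{k+1}+\delta^2\Pr(\tau=k+1)
\le\E\bigl[\|\bx^{k+1}\|^2\mathbf 1_{\tau>k}\bigr]\le\gamma^2a_k.
\]
This gives $a_k\le\gamma^{2k}a_0$. It also gives
$\delta^2\Pr(\tau=k+1)\le a_k-a_{k+1}$, which sums to
$\delta^2\Pr(\tau<\infty)\le a_0=\|\bx^0\|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:greedy}}

\begin{proof}[Proof of Theorem \ref{thm:greedy}]
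Let $i$ be an index chosen by the GP at $\bx$. Since
$f_j(\bx)=\bg_j^\top\bx+o(\|\bx\|)$ for every $j$,
\[
(\bg_i^\top\bx)^2=\max_j f_j(\bx)^2+o(\|\bx\|^2)
=\|\bG^\top\bx\|_\infty^2+o(\|\bx\|^2)
\ge\bigl(h_\infty^2(\bG^\top)-o(1)\bigr)\|\bx\|^2.
\]
By \eqref{eq:one},
$\|\Pi_i(\bx)\|^2\le(\rho^2+o(1))\|\bx\|^2<\gamma^2\|\bx\|^2$ for all small
$\bx\ne\bz$. Induction gives \eqref{eq:linear}.
\end{proof}

\begin{remark}
This proof compares maximal values only. It avoids \cite[Lemma 5.3]{ZY}, which
asserts that the residuals and their linearizations have the same maximizing
index near the solution. That assertion fails for $f_1=x_1$ and
$f_2=x_2+x_2^2$ at the points $(t+t^2/2,\,t)$ with $t>0$.
\end{remark}

\appendix

\section{Differentiability of the Projections}\label{app:auto}

Hypothesis (H2) is part of the theorem in \cite{ZY}. For continuous equations
it can be deleted, again by an elementary argument.

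\begin{prop}\label{prop:auto}
Suppose that $f_i$ satisfies \textup{(H1)} and is continuous near $\bx^*$. Then
every point near $\bx^*$ has a nearest point in $\cS_i$. Every choice $\Pi_i$
of nearest points is differentiable at $\bx^*$, with derivative
$\bI-\bu_i\bu_i^\top$.
\end{prop}

\begin{proof}
Drop the index, take $\bx^*=\bz$, scale $f$ so that its gradient is $\bu$, and
put $\bQ=\bI-\bu\bu^\top$. Since $\bz\in\cS$, only points of $\cS$ of norm at
most $2\|\bx\|$ can be nearest to $\bx$. For small $\bx$ these form a compact
set, so a nearest point exists. Let $\bp$ be any nearest point. From
$f(\bp)=0$ and $\|\bp\|\le2\|\bx\|$ we get $\bu^\top\bp=o(\|\bx\|)$.

Fix $\eta>0$. For small $\bx\ne\bz$, the two values
$f(\bQ\bx\pm\eta\|\bx\|\bu)=\pm\eta\|\bx\|+o(\|\bx\|)$ have opposite signs. So
$\cS$ meets the segment between these two points, and
$\|\bx-\bp\|\le|\bu^\top\bx|+\eta\|\bx\|$. As $\eta$ is arbitrary,
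\[
0\le\|\bQ(\bx-\bp)\|^2=\|\bx-\bp\|^2-(\bu^\top\bx-\bu^\top\bp)^2
\le o(\|\bx\|^2).
\]
Thus $\bp=\bQ\bp+(\bu^\top\bp)\bu=\bQ\bx+o(\|\bx\|)$.
\end{proof}

\section{Escape of Random Projections}\label{app:example}

\begin{prop}
There are four $C^2$ equations on $\R^2$ satisfying \textup{(H1)--(H3)} at
$\bx^*=\bz$, and initial points arbitrarily close to $\bz$, for which
$\liminf_k\E\|\bx^k\|>0$ under both the RP and the NRP.
\end{prop}

\begin{proof}
We construct three interlaced curves along which cyclic projection drifts away
from the origin. Use coordinates $(t,y)$. For $j=0,1,2,3$, let $\phi_j(t)=0$
for $t\le0$, and for $t>0$ let
\[
\phi_j(t)=t^3\cos\theta_j,\qquad \theta_j=\frac{2\pi j}3-6\ln t,
\qquad\text{so that}\quad
\phi_j'(t)=t^2(3\cos\theta_j+6\sin\theta_j).
\]
Then $\phi_j''(t)=O(t)$, each $\phi_j$ is $C^2$, and $\phi_0=\phi_3$. Let
$\Gamma_j$ be the graph of $\phi_j$.

For small $t>0$, let $(s,\phi_j(s))$ be a point of $\Gamma_j$ nearest to
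$(t,\phi_{j-1}(t))$. Their distance is at most $2t^3$, so $|s-t|\le2t^3$. The
first-order condition for $s$ gives
\[
s-t=\bigl(\phi_{j-1}(t)-\phi_j(s)\bigr)\phi_j'(s)=D_j(t)+O(t^7),
\qquad D_j=(\phi_{j-1}-\phi_j)\phi_j'.
\]
Here $D_j=O(t^5)$ and $D_j'=O(t^4)$. Projecting $(t,\phi_0(t))$ onto
$\Gamma_1,\Gamma_2,\Gamma_3$ in turn therefore returns it to $\Gamma_0$ with
abscissa $t+\sum_{j=1}^3D_j(t)+O(t^7)$. The product-to-sum formulas give
\[
\sum_{j=1}^3(\cos\theta_{j-1}-\cos\theta_j)\cos\theta_j=-\frac94,
\qquad
\sum_{j=1}^3(\cos\theta_{j-1}-\cos\theta_j)\sin\theta_j=\frac{3\sqrt3}4.
\]
Hence $\sum_jD_j(t)=ct^5$ with $c=(18\sqrt3-27)/4>1$. Choose $T\in(0,1/3]$ so
small that, for $0<t\le T$, such a cycle increases the abscissa by at least
$t^5$ and keeps it in $(0,4t/3]$ at all three steps.

Now define
\[
f_j(t,y)=(T-t)\bigl(y-\phi_j(t)\bigr)\quad(j=1,2,3),\qquad
f_4(t,y)=(T-t)\,t.
\]
The gradients at the origin are $(0,T)$, three times, and $(T,0)$. So (H1) and
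(H3) hold, (H2) follows from Proposition \ref{prop:auto}, and the RP coincides
with the NRP. With $L=\{t=T\}$, we have $\cS_j=\Gamma_j\cup L$ for $j\le3$ and
$\cS_4=\{t=0\}\cup L$. A point of $\Gamma_{j-1}$ with $0<t\le2T/3$ is closer to
$\Gamma_j$ than to $L$, because $2t^3<T/3$. At such points $\Pi_j$ projects
onto $\Gamma_j$.

Start at $(t_0,\phi_0(t_0))$ with any $t_0\in(0,T/2]$. Each repetition of the
indices $1,2,3$ adds at least $t_0^5$ to the abscissa, until it lies in
$(T/2,2T/3]$. The index $4$ then sends the iterate to $L$, where all four
projections fix it. If this sequence of indices has length $N$, a random run
begins with it with probability $4^{-N}$. Hence $\E\|\bx^k\|\ge4^{-N}T$ for all
$k\ge N$.
\end{proof}

\end{document}
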